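\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inpr}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\inj}{\operatorname{inj}}
\newcommand{\F}{\mathcal F}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Critical Coefficients for the Fr\'echet Mean of a\\ Riemannian Autoregressive Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when serial dependence forces the reference point $\mu$ of a Riemannian autoregressive (R-AR) process to be the Fr\'echet mean of its stationary law.
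The model allows the process to range up to the injectivity radius, whereas the classical uniqueness theory identifies $\mu$ as the mean only within half of that radius.
We show that the gap closes completely once the autoregressive coefficient exceeds a critical value that depends on neither the noise nor the dimension.
The critical value is $1/2$ for flat manifolds, $3/5$ for the class of nonpositively curved manifolds, and an explicit constant $\phi_*\approx0.711$ for spheres of dimension at least two and all other simply connected compact symmetric spaces, which are the worst case under an upper curvature bound.
Below these values we determine the exact radius up to which the conclusion persists.
As a consequence, the usual parameter estimators are strongly consistent far beyond the convexity radius.
An example on the circle shows that, just below the critical value, they can converge to the antipode of $\mu$ and to a coefficient of the wrong sign.
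\end{abstract}

\noindent{\small\textbf{Keywords:} autoregressive processes, Fr\'echet mean, injectivity radius, Bernoulli convolutions, comparison geometry}

\section{Introduction}

Time series of angles, directions and compositions take their values in curved spaces, and several autoregressive models have been designed for such data; see, for example, \citet{zhu} for spheres and \citet{bulte} for Hadamard spaces.
The R-AR model of \citet{ap} applies to a general Riemannian manifold $M$.
It runs an ordinary autoregression with coefficient $\phi$ in the tangent space at a reference point $\mu$, and carries it to $M$ by the exponential map.
The tangent process is required to remain within the injectivity radius $\inj M$.

Inference in this model rests on reading $\mu$ as the Fr\'echet mean of the stationary law.
Centred noise makes $\mu$ a critical point of the Fr\'echet function, but a critical point need not be a global minimiser.
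If the curvature is at most $K_U$, put
\begin{equation}\label{eq:R}
R=\min\left\{\inj M,\ \pi/\sqrt{K_U}\right\},
\end{equation}
where the second term is infinite for $K_U\le0$.
\citet[Proposition 3.4 and Theorem 4.6]{ap} identify $\mu$ as the mean, and estimate $\phi$ consistently, for processes confined to a ball of radius less than $R/2$.
This radius comes from the uniqueness theorem of \citet{afsari}, which builds on \citet{karcher} and \citet{kendall}, and it cannot be enlarged for arbitrary laws.

Later work on dependent data keeps assumptions of this kind.
The central limit theorems of \citet{abuqrais} take uniqueness of the mean as a hypothesis, and the risk bounds of \citet{rico} require, in positive curvature, a circumradius below $\pi/(2\sqrt{K_U})$.
Uniqueness results for widely spread laws use special structure.
There are exact criteria on the circle \citep{charlier,hotz}, and results for isotropic laws on spheres and symmetric spaces \citep{eltzner,aveni}.
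A stationary R-AR law need have no symmetry, and it can be singular even for $\phi>3/4$ \citep{erdos}.

Such a law is nevertheless far from arbitrary.
To approach the edge of its support, the process needs a long run of innovations that point the same way, and the run must be longer when $\phi$ is larger.
We therefore ask whether dependence can take the place of the support condition.
To our knowledge the question has not been considered before, and it has an exact answer.
If $0\le\phi<1$ and the process lives within distance $cR$ of $\mu$, where $c\le1$, then $\mu$ is the unique Fr\'echet mean under the following conditions.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\toprule
Curvature & Condition & Holds for all $c\le 1$ when\\
\midrule
zero & $2c\,(1-\phi)<1$ & $\phi>1/2$\\
nonpositive & $2c\sqrt{(1-\phi)/(1+\phi)}<1$ & $\phi>3/5$\\
at most $K_U$ & $E[\pi cZ_\phi\cot(\pi cZ_\phi)]>0$ & $\phi>\phi_*\approx0.711$\\
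\bottomrule
\end{tabular}
\end{center}
Here $Z_\phi=(1-\phi)\sum_{k\ge0}\pm\phi^k$, with independent fair signs.
At $\phi=0$ each condition reduces to Afsari's bound $c<1/2$.

The article makes two contributions.
The first is the proof that these conditions suffice, for every centred noise law and in every dimension, and that they yield strong consistency of both parameter estimators.
The second is the proof that all three are sharp.
In particular, at a fixed injectivity radius, negative curvature can make the problem strictly harder than in the flat case, a difference that the classical radius does not register.

Section~\ref{sec:background} collects the comparison results that we need.
Section~\ref{sec:main} establishes the three conditions and their sharpness.
Section~\ref{sec:asymptotic} treats the estimators and gives an example, and Section~\ref{sec:conclusion} lists some remaining questions.
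The auxiliary lemmas and one geometric construction are proved in the appendix.

\section{Geometric and Probabilistic Background}\label{sec:background}

\subsection{Riemannian manifolds}

Throughout, $M$ is a complete connected Riemannian manifold with distance $d$ and sectional curvature at most $K_U$, and we assume $0<R<\infty$.
For nonpositive curvature we take $K_U=0$, so that $R=\inj M$.
The excluded case $R=\infty$ is that of Hadamard manifolds, where $\mu$ is always the Fr\'echet mean.
We use three standard facts.

\begin{enumerate}
\item[(G1)] If the curvature is nonpositive, then $d(\exp y,\exp v)\ge\norm{y-v}$ in the universal cover, for tangent vectors $y,v$ at a common point.
Geodesic loops in $M$ are not contractible, and $2\inj M$ is the infimum of their lengths.
In particular, distinct lifts of a point are at least $2\inj M$ apart.

\item[(G2)] If the curvature is at most $1$ and $\inj M\ge\pi$, then $M$ is a CAT$(1)$ space.
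Hence, if $y,v\in T_\mu M$ have lengths $\rho,t\le\pi$ and form an angle $\alpha$,
\begin{equation}\label{eq:hinge}
d(\exp_\mu y,\exp_\mu v)\ge\arccos(\cos\rho\cos t+\sin\rho\sin t\cos\alpha).
\end{equation}

\item[(G3)] A simply connected compact symmetric space whose maximal sectional curvature is $1$ has injectivity radius $\pi$ and contains a totally geodesic unit two-sphere.
\end{enumerate}

For (G1) and (G2), see \citet[Chapters II.1 and II.4]{bh}.
Inequality \eqref{eq:hinge} is the usual hinge comparison when the triangle has perimeter less than $2\pi$.
Otherwise its left side is at least $2\pi-\rho-t$ and its right side is at most this number.
Fact (G3) follows from \citet{crittenden} and \citet{helgason}.
On these symmetric spaces we take $K_U$ to be the maximal curvature, so again $R=\inj M$.

\subsection{Fr\'echet function and Bernoulli convolutions}

The Fr\'echet function of a bounded $M$-valued random variable $X$ is $\F(p)=E[d^2(X,p)]$, and its global minimisers are the Fr\'echet means of $X$.
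We write $x_+=\max\{x,0\}$.

Let $\beta_0,\beta_1,\ldots$ be independent and uniform on $\{-1,1\}$.
For $0\le\phi<1$, the normalised Bernoulli convolution and its variance are
\[
Z_\phi=(1-\phi)\sum_{k\ge0}\phi^k\beta_k,\qquad \sigma_\phi^2=\frac{1-\phi}{1+\phi}.
\]
The next lemma reduces vector-valued sums to these variables.
Comparisons of this type are classical: part 4 is a case of the Schur-concavity theorem of \citet{eaton}, and the function class in part 2 is the one used by \citet{pinelis}.

\begin{lemma}\label{lem:comparison}
Let $x$ be a point of a Euclidean space, and let $\xi,\xi_0,\xi_1,\ldots$ be independent centred random vectors in that space.
\begin{enumerate}
\item If $\norm\xi\le h$ and $u\mapsto f(\sqrt u)$ is convex and nondecreasing on $[0,\infty)$, then
\[
Ef(\norm{x+\xi})\le\tfrac12f(\norm x+h)+\tfrac12f\bigl(\abs{\norm x-h}\bigr).
\]
\item If $\norm{\xi_k}\le r(1-\phi)\phi^k$, and $f\in C^2(\mathbb R)$ is even with $f''$ convex and nonnegative, then $Ef(\lVert x+\sum_k\xi_k\rVert)\le Ef(\norm x+rZ_\phi)$.
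\item If $0<\psi<\phi$ and $g$ is convex on $(-1,1)$, then $Eg(Z_\phi)\le Eg(Z_\psi)$. The inequality is strict if $g$ is strictly convex and the right side is finite.
\item If $0\le\psi<\phi$ and $g\in C^2(\mathbb R)$ has $g''$ convex, then $Eg(Z_\psi/\sigma_\psi)\le Eg(Z_\phi/\sigma_\phi)$.
\end{enumerate}
\end{lemma}

We also need a tail bound at $\phi=3/5$, where $\sigma_\phi=1/2$.

\begin{lemma}\label{lem:tail}
Let $T(w)=E[(Z_{3/5}-1+w)_+^3]$. Then $T(w)\le0.79\,w^4/8$ for $0<w\le4/3$.
\end{lemma}

Finally, for $0<c\le1$ define
\[
\Psi(c,\phi)=E\left[\pi cZ_\phi\cot(\pi cZ_\phi)\right]\in[-\infty,1],
\]
where $x\cot x$ is read as $1$ at $x=0$ and as $-\infty$ at $x=\pm\pi$.

\begin{lemma}\label{lem:constant}
There is a number $\phi_*\in(0.70,0.72)$ such that $\Psi(1,\phi)$ has the sign of $\phi-\phi_*$ for all $\phi\in(0,1)$.
\end{lemma}

The three lemmas are proved in Appendix~\ref{sec:proofs}.
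A numerical evaluation of the series \eqref{eq:series} given there yields $\phi_*\approx0.711$; no proof uses this approximation.

\section{The Fr\'echet mean of a Riemannian autoregression}\label{sec:main}

\subsection{Definition and basic properties}

Following \citet{ap}, an R-AR$(\mu,\phi)$ process has the form $X_n=\exp_\mu Y_n$, where
\[
Y_n=\phi Y_{n-1}+\varepsilon_n,\qquad \norm{Y_n}<\inj M\quad\text{a.s.},
\]
and the $\varepsilon_n$ are i.i.d.\ centred vectors in $T_\mu M$ that are not almost surely zero.
We consider stationary processes with $\abs\phi<1$.
The stationary law is then that of
\[
X=\exp_\mu Y,\qquad Y=\sum_{k\ge0}\phi^k\varepsilon_k,
\]
and $\F$ will denote its Fr\'echet function.
Note that $EY=0$ and $\F(\mu)=E\norm Y^2$.

\begin{definition}[Relative radius]
Let $\delta$ be the essential supremum of $\norm{\varepsilon_0}$.
The relative radius of the process is
\[
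c=\frac{\delta}{(1-\abs\phi)R}.
\]
\end{definition}

\begin{proposition}\label{prop:radius}
We have $\norm Y\le cR$ a.s., with strict inequality if $\phi\ne0$.
If $\phi\ge0$, or if the noise is symmetric, then $cR$ is the essential supremum of $\norm Y$.
\end{proposition}

\begin{proof}
The bound is the triangle inequality.
For $\phi\neq0$ and finite $c$, equality forces $\varepsilon_0=\varepsilon_2=\varepsilon_4=\cdots$, which has probability zero.
Let $v$ be in the support of the noise.
The support of $Y$ is closed and is mapped into itself by $y\mapsto\phi y+v$, so it contains the fixed point $v/(1-\phi)$.
If the noise is symmetric, replacing $\phi$ by $\abs\phi$ does not change the law of $Y$.
\end{proof}

Thus, when $R=\inj M$ and $\phi\ge0$, the inequality $c\le1$ is a consequence of the definition of the model.
Conversely, for $\phi\ne0$ every centred noise law with $0<c\le1$ defines an R-AR process.

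\subsection{Flat manifolds}

On a flat manifold, the lifts of a point are the centres of a sphere packing, and we must show that $Y$ cannot stay close to these centres on average.
On the circle this can be deduced from the criterion of \citet{charlier} and a convex comparison with the uniform law.
For an arbitrary packing we construct a function that increases in mean along the partial sums of $Y$, in the manner of \citet{burkholder}.

\begin{theorem}\label{thm:flat}
Let $M$ be flat. If $c\le1$ and $2c(1-\abs\phi)<1$, then $\mu$ is the unique Fr\'echet mean of the stationary law.
\end{theorem}

\begin{proof}
Rescale so that $R=1$, and let $q=1-\delta$.
The hypotheses say that $q>1/2$ and $q\ge\abs\phi$.
Hence $Y$ is a sum of independent centred vectors $\xi_k$ with
\begin{equation}\label{eq:budget}
\norm{\xi_k}\le(1-q)q^k,\qquad k\ge0.
\end{equation}
This is all that we shall use about $Y$.

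Fix $p\in M$.
The map $\exp_\mu$ is a Riemannian covering, so the points of $\Lambda=\exp_\mu^{-1}(p)$ are at least $2$ apart and $d(\exp_\mu y,p)=\operatorname{dist}(y,\Lambda)$.
Let $D(y)=\min\{\operatorname{dist}(y,\Lambda),1\}$.
For $0<a\le1$ and $s\ge0$, put
\[
b_a(s)=s^2-\frac{(s+a-1)_+^2}{a},\qquad B_a(y)=b_a(D(y)).
\]
Removing the positive part and expanding gives
\begin{equation}\label{eq:parabola}
b_a(s)\ge1-a-\frac{1-a}{a}(s-1)^2,\quad\text{with equality for }s\ge1-a.
\end{equation}
Let $a'=qa$, $h=a-a'$ and $\kappa=(2q-1)(1-q)/q>0$.
We claim that, for every $y$ and every centred $\xi$ with $\norm\xi\le h$,
\begin{equation}\label{eq:step}
EB_{a'}(y+\xi)-E\norm\xi^2\ge B_a(y)+\kappa\,\frac{(D(y)+a-1)_+^2}{a}.
\end{equation}

Suppose first that $D(y)=1$.
Then $D(y+\xi)\ge1-h$, so by \eqref{eq:parabola} the left side of \eqref{eq:step} is at least
\[
1-a'-\frac{1-a'}{a'}h^2-h^2=1-a'-\frac{h^2}{a'}=1-a+\kappa a,
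\]
which is the right side.

Now suppose that $s=D(y)=\norm{y-\lambda}<1$ with $\lambda\in\Lambda$.
For every $y'$ we have $B_{a'}(y')\ge b_{a'}(\norm{y'-\lambda})$.
Indeed, the two sides agree if $\norm{y'-\lambda}\le1$.
Otherwise the separation of $\Lambda$ gives $0\le1-D(y')\le\norm{y'-\lambda}-1$, and \eqref{eq:parabola} applies.
Therefore
\[
EB_{a'}(y+\xi)-E\norm\xi^2\ge s^2-\frac1{a'}E\left[(\norm{y-\lambda+\xi}+a'-1)_+^2\right].
\]
Put $e=s+a-1$.
The function $u\mapsto(\sqrt u+a'-1)_+^2$ is convex and nondecreasing, and $h-s+a'-1\le0$.
By Lemma~\ref{lem:comparison}(1), the last expectation is at most $\frac12e_+^2+\frac12(e-2h)_+^2$.
Since $e\le a$, we have $(e-2h)_+\le(2q-1)e_+$.
The right side of the display is thus at least
\[
s^2-\frac{1+(2q-1)^2}{2q}\cdot\frac{e_+^2}{a}=s^2-(1-\kappa)\frac{e_+^2}{a},
\]
and \eqref{eq:step} follows.

Let $S_n=\xi_0+\cdots+\xi_{n-1}$.
By \eqref{eq:budget} and \eqref{eq:step}, the sequence $EB_{q^n}(S_n)-E\norm{S_n}^2$ is nondecreasing.
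As $B_1=0$, its value at $n=1$ is at least $\kappa D(0)^2$.
Since $\abs{B_a-D^2}\le a$, letting $n\to\infty$ gives
\[
\F(p)-\F(\mu)\ge E[D(Y)^2]-E\norm Y^2\ge\kappa\min\{d(\mu,p),1\}^2.\qedhere
\]
\end{proof}

The condition of Theorem~\ref{thm:flat} can be written as $\delta<\frac12\inj M$.
On a flat manifold it is therefore enough, for $c\le1$, to impose Afsari's bound on a single innovation.

\subsection{Manifolds of nonpositive curvature}

In negative curvature, the lifts of a point need not form a packing when they are viewed in $T_\mu M$.
Many of them can lie near the sphere of radius $\inj M$, in almost every direction.
The relevant quantity is then the variance of the whole sum.

\begin{theorem}\label{thm:npc}
Let $M$ have nonpositive curvature. If $c\le1$ and $2c\,\sigma_{\abs\phi}<1$, then $\mu$ is the unique Fr\'echet mean of the stationary law.
\end{theorem}

\begin{proof}
Rescale so that $R=1$, and let $\sigma=c\,\sigma_{\abs\phi}<1/2$.
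Then $E\norm Y^2\le\delta^2/(1-\phi^2)=\sigma^2$.
Fix $p\ne\mu$ and put $t=d(\mu,p)$.
If $t>1$, then $d(X,p)\ge t-\norm Y\ge0$, and so $\F(p)-\F(\mu)\ge t^2-2t\sigma>0$.

Assume that $t\le1$, and write $p=\exp_\mu v$ with $\norm v=t$.
In the universal cover, one lift of $p$ is $\exp v$, and all the others are at distance at least $2-t$ from the lift of $\mu$.
For $\norm y=\rho\le1$, (G1) and the triangle inequality give
\[
d(\exp_\mu y,p)\ge\min\{\norm{y-v},\,2-t-\rho\}\ge0.
\]
Squaring, and then using $(2-t)\rho\le\rho^2+(1-t/2)^2$, we obtain
\begin{align*}
d^2(\exp_\mu y,p)-\rho^2
&\ge t^2-2\inpr yv-2\bigl((2-t)\rho-\inpr yv-2(1-t)\bigr)_+\\
&\ge t^2-2\inpr yv-2\bigl(\norm{y-v/2}^2-(1-t)\bigr)_+.
\end{align*}
Since $EY=0$, it remains to show that
\begin{equation}\label{eq:goal}
I:=E\Bigl[\bigl(\norm{Y-v/2}^2-(1-t)\bigr)_+\Bigr]<\frac{t^2}2.
\end{equation}

\emph{Case $2/3<t\le1$.}
Put $s=1-t$ and write $Y-v/2=U+\varepsilon_0$.
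Then $U$ is independent of $\varepsilon_0$ and $E\norm U^2\le\phi^2\sigma^2+t^2/4$.
For $x\ge0$,
\begin{align*}
\frac12\sum_\pm\bigl((x\pm\delta)^2-s\bigr)_+
&=x^2+\delta^2-s+\frac12\sum_\pm\bigl(s-(x\pm\delta)^2\bigr)_+\\
&\le x^2+\delta^2-s+\max\{s/2,\,s-\delta^2\},
\end{align*}
where the two entries of the maximum correspond to at most one, or both, of the terms in the last sum being positive.
Apply Lemma~\ref{lem:comparison}(1) conditionally on $U$.
As $\delta^2=(1-\phi^2)\sigma^2$, we get
\[
I\le\max\left\{\sigma^2+\frac{t^2}4-\frac{1-t}2,\ \ \phi^2\sigma^2+\frac{t^2}4\right\}.
\]
Because $\sigma^2<1/4$, the first entry is less than $t^2/2-(1-t)^2/4$.
For the second it suffices to check that $\phi^2\sigma^2\le1/9$.
This is clear if $\abs\phi\le2/3$, and otherwise
\[
\phi^2\sigma^2\le\frac{\phi^2(1-\abs\phi)}{1+\abs\phi}\le\frac4{27}\cdot\frac35<\frac19.
\]

\emph{Case $0<t\le2/3$.}
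Let $b=1-3t/2\in[0,1)$ and $f(x)=(\abs x-b)_+^3$.
For $x\ge0$,
\begin{equation}\label{eq:cubic}
\bigl(x^2-(1-t)\bigr)_+\le\frac{8}{27t^2}f(x).
\end{equation}
Indeed, the left side vanishes for $x\le b$, because $b^2\le1-t$.
For $x=1+3tz/2$ with $z\ge-1$, the right side equals $t(1+z)^3$, which exceeds $x^2-(1-t)$ by $tz^2(3+z-9t/4)\ge0$.

The function $f''=6(\abs x-b)_+$ is convex and nonnegative, and we have
\[
Ef(\norm{Y-v/2})\le Ef\bigl(t/2+cZ_{\abs\phi}\bigr)\le Ef\bigl(t/2+Z_{3/5}\bigr)=T(2t)+T(t).
\]
The first inequality is Lemma~\ref{lem:comparison}(2).
For the second, note that $Ef(t/2+rZ_{\abs\phi})$ is nondecreasing in $r\ge0$, by convexity.
If $\abs\phi\ge3/5$, increase $c$ to $1$ and use part 3 of the lemma.
If $\abs\phi<3/5$, increase $c$ to $\sigma_{3/5}/\sigma_{\abs\phi}$ and use part 4.
Now \eqref{eq:cubic} and Lemma~\ref{lem:tail} give
\[
I\le\frac8{27t^2}\cdot\frac{0.79\cdot17\,t^4}{8}=\frac{13.43}{27}\,t^2<\frac{t^2}2.
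\]
This proves \eqref{eq:goal}.
\end{proof}

\subsection{Manifolds with curvature bounded above}

In positive curvature the obstruction is of a different kind, since $\mu$ may fail to be even a local minimiser.
The geometric input here is the convexity of $\arccos^2$, which \citet{eltzner} used to locate the means of rotationally symmetric laws on spheres.

\begin{theorem}\label{thm:general}
Let $M$ have curvature at most $K_U$. If $c\le1$ and $\Psi(c,\abs\phi)>0$, then $\mu$ is the unique Fr\'echet mean of the stationary law.
\end{theorem}

\begin{proof}
Rescale so that $R=\pi$; then (G2) applies.
The hypothesis excludes $(c,\phi)=(1,0)$, so $\rho=\norm Y<\pi$ a.s.
Fix $p\ne\mu$, let $e$ be the initial direction of a minimising geodesic from $\mu$ to $p$, and put $t=\min\{d(\mu,p),\pi\}$.
Let $\alpha$ be the angle between $Y$ and $e$, and let $H=\arccos^2$.
Then
\[
d^2(X,p)\ge H(\cos\rho\cos t+\sin\rho\sin t\cos\alpha).
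\]
This is \eqref{eq:hinge} if $d(\mu,p)\le\pi$, and otherwise it says that $d(X,p)\ge\pi-\rho$.
The derivative $H'(\cos\rho)=-2\rho/\sin\rho$ increases with $\cos\rho$, so $H$ is convex on $[-1,1]$.
Its tangent line at $\cos\rho$ gives
\[
d^2(X,p)-\rho^2\ge2(1-\cos t)\,\rho\cot\rho-2\sin t\inpr Ye,
\]
and hence $\F(p)-\F(\mu)\ge2(1-\cos t)E[\rho\cot\rho]$.
In Euler's expansion
\begin{equation}\label{eq:euler}
x\cot x=1-2\sum_{k\ge1}\zeta(2k)(x/\pi)^{2k},\qquad\abs x<\pi,
\end{equation}
all nonconstant terms have negative coefficients.
Lemma~\ref{lem:comparison}(2) gives $E\rho^{2k}\le E(\pi cZ_{\abs\phi})^{2k}$ for every $k\ge1$.
By monotone convergence, $E[\rho\cot\rho]\ge\Psi(c,\abs\phi)>0$.
\end{proof}

\subsection{Sharpness and critical coefficients}

We now show that none of the three conditions can be relaxed.

\begin{theorem}\label{thm:sharp}
Let $0<\abs\phi<1$ and $0<c\le1$.
There is a stationary R-AR$(\mu,\phi)$ process, with symmetric noise and relative radius at most $c$, for which $\mu$ is not a Fr\'echet mean,
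\begin{enumerate}
\item on every flat manifold with $0<R<\infty$, if $2c(1-\abs\phi)>1$;
\item on some complete manifold of nonpositive curvature, if $2c\,\sigma_{\abs\phi}>1$;
\item on every simply connected compact symmetric space, if $\Psi(c,\abs\phi)<0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For part 1, let $\delta=c(1-\abs\phi)R>R/2$.
By (G1), some nontrivial deck transformation moves a point by less than $4\delta$.
A Euclidean isometry without fixed points translates a line by its minimal displacement.
So $M$ has a unit-speed closed geodesic $\gamma$ of length $2\ell$ with $R\le\ell<2\delta$.
Take $\mu=\gamma(0)$, $p=\gamma(\ell)$ and $\varepsilon_k=\delta\beta_k\gamma'(0)$.
Then $d(X,p)\le\ell-\norm Y$, while $E\norm Y\ge E\norm{\varepsilon_0}=\delta$ by Jensen's inequality.
Therefore $\F(p)-\F(\mu)\le\ell^2-2\ell\delta<0$.

For part 3, rescale so that $R=\pi$.
Let $\mu$ lie on the two-sphere provided by (G3), and let $e_1,e_2$ be orthonormal vectors tangent to it at $\mu$.
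Take $\varepsilon_k=\pi c(1-\abs\phi)\beta_ke_1$, so that $\rho=\norm Y$ has the law of $\pi c\lvert Z_{\abs\phi}\rvert$.
Distances in $M$ do not exceed distances in the sphere, so
\[
\frac{\F(\exp_\mu te_2)-\F(\mu)}{2(1-\cos t)}\le E\left[\frac{H(\cos t\cos\rho)-H(\cos\rho)}{2(1-\cos t)}\right],\qquad H=\arccos^2.
\]
The integrand is bounded for each $t\in(0,\pi)$, and by convexity it decreases to $\rho\cot\rho$ as $t\downarrow0$.
Thus the right side tends to $\Psi(c,\abs\phi)<0$.

Part 2 is proved in Appendix~\ref{sec:construction}.
It uses a manifold in which most geodesics leaving $\mu$ tangentially to a hyperplane are gathered into separate thin tubes, all of which lead towards one point at distance about $\inj M$.
\end{proof}

The inequalities $\F(p)<\F(\mu)$ are strict, so they survive if the noise is shrunk slightly and then smoothed.
The failure is therefore not caused by atoms or by a singular covariance matrix.

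\begin{corollary}[Critical coefficients]\label{cor:critical}
Let $0<\phi<1$, and consider the stationary R-AR$(\mu,\phi)$ processes with $d(X_n,\mu)\le R$; when $R=\inj M$, these are all the stationary R-AR$(\mu,\phi)$ processes.
Put
\begin{enumerate}
\item $\phi_{\mathrm c}=1/2$ if $M$ is any given flat manifold;
\item $\phi_{\mathrm c}=3/5$ if $M$ ranges over the manifolds of nonpositive curvature;
\item $\phi_{\mathrm c}=\phi_*$ if $M$ is any given simply connected compact symmetric space, or if $M$ ranges over all manifolds with curvature bounded above.
\end{enumerate}
Then $\mu$ is a Fr\'echet mean for every such process if and only if $\phi\ge\phi_{\mathrm c}$.
For $\phi>\phi_{\mathrm c}$ it is the only one.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:radius} gives $c\le1$.
The function $x\cot x$ is strictly decreasing in $\abs x$.
By Lemma~\ref{lem:constant}, the hypothesis of Theorem~\ref{thm:flat}, \ref{thm:npc} or \ref{thm:general} therefore holds if $\phi>\phi_{\mathrm c}$, and also if $\phi=\phi_{\mathrm c}$ and $c<1$.
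For $\phi=\phi_{\mathrm c}$ and $c=1$, multiply the noise by $r<1$ and let $r\uparrow1$ to obtain $\F(p)\ge\F(\mu)$.
For $\phi<\phi_{\mathrm c}$, apply Theorem~\ref{thm:sharp} with $c=1$.
\end{proof}

For negative $\phi$ and symmetric noise, the corollary holds with $\abs\phi$ in place of $\phi$.
For negative $\phi$ and arbitrary noise, $(X_{2n})$ is an R-AR$(\mu,\phi^2)$ process with the same stationary law, so $\phi^2>\phi_{\mathrm c}$ is sufficient.

\section{Asymptotic properties}\label{sec:asymptotic}

\citet{ap} estimate $\mu$ by a sample Fr\'echet mean $\mu_n$ of $X_1,\ldots,X_n$, and $\phi$ by
\[
\phi_n=\frac{\sum_{k=1}^n\inpr{\log_{\mu_n}X_k}{\log_{\mu_n}X_{k-1}}}{\sum_{k=1}^n\norm{\log_{\mu_n}X_{k-1}}^2}.
\]
In our setting an observation may lie in the cut locus of $\mu_n$.
We therefore let $\log_px$ denote any shortest vector whose exponential is $x$.
The next theorem holds for all such choices, and for all choices of $\mu_n$.

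\begin{theorem}\label{thm:consistency}
Under the hypotheses of any one of Theorems~\ref{thm:flat}, \ref{thm:npc} and \ref{thm:general}, we have $\mu_n\to\mu$ and $\phi_n\to\phi$ a.s.
For the processes of Theorem~\ref{thm:sharp}, $\liminf_nd(\mu_n,\mu)>0$ a.s.
\end{theorem}

\begin{proof}
The process is ergodic, being a stationary function of an i.i.d.\ sequence.
Hence the distance from $\mu_n$ to the compact set of Fr\'echet means tends to zero a.s.\ \citep[Theorem 4.3]{ap}; see also \citet{jaffe}.
This gives both statements about $\mu_n$.

For $\phi_n$ we prove slightly more.
Suppose that the Fr\'echet mean is a single point $\nu$, and that $d(X_0,\nu)<\inj M$ a.s.
We show that
\begin{equation}\label{eq:limit}
\phi_n\longrightarrow\frac{E\inpr{\log_\nu X_1}{\log_\nu X_0}}{E\norm{\log_\nu X_0}^2}\qquad\text{a.s.}
\end{equation}
For $x,y$ at distance less than $\inj M$ from $\nu$, let
\[
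G_\eta(x,y)=\sup\abs{\inpr{\log_px}{\log_py}-\inpr{\log_\nu x}{\log_\nu y}},
\]
where the supremum is over all $p$ with $d(p,\nu)\le\eta$ and all choices of logarithms.
By compactness $G_\eta$ is upper semicontinuous, and $G_\eta(X_1,X_0)$ is bounded uniformly in $\eta\le1$.
Moreover $G_\eta(x,y)\to0$ as $\eta\to0$, because $\log_px$ and $\log_py$ are unique and continuous for $p$ near $\nu$.
Thus $EG_\eta(X_1,X_0)\to0$.

Eventually $d(\mu_n,\nu)\le\eta$.
Replacing $\mu_n$ by $\nu$ then changes $n^{-1}$ times the numerator of $\phi_n$ by at most $n^{-1}\sum_kG_\eta(X_k,X_{k-1})$.
Apply the ergodic theorem, and let $\eta\to0$ along a sequence.
The denominator is handled in the same way with $x=y$.
This proves \eqref{eq:limit}, and for $\nu=\mu$ the limit is $\phi$.
\end{proof}

The following example shows how abrupt the transition can be.

\begin{example}
Let $M=\mathbb R/2\pi\mathbb Z$, $\mu=0$ and $\varepsilon_n=\pi(1-\phi)\beta_n$, so that $c=1$.
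For $\phi>1/2$ both estimators are consistent.
For $\phi=1/2$ the stationary law is uniform, and every point is a Fr\'echet mean.

Let $0<\phi<1/2$, and view the process from the antipode $\nu=\pi$.
Then $X_n=\exp_\nu V_n$, where
\[
V_n=Y_n-\pi\beta_n=\phi(Y_{n-1}-\pi\beta_n),\qquad\abs{V_n}\le2\pi\phi<\pi.
\]
The variable $V_n/\pi$ is a sum of independent centred terms with moduli $\phi$ and $(1-\phi)\phi^k$, $k\ge1$.
These satisfy \eqref{eq:budget} with $q=1-\phi>1/2$.
By the proof of Theorem~\ref{thm:flat}, the antipode is the unique Fr\'echet mean.
Also
\[
EV_n^2=\frac{2\pi^2\phi^2}{1+\phi},\qquad E[V_nV_{n-1}]=-\frac{\pi^2\phi^2(1-\phi)}{1+\phi}.
\]
It follows from \eqref{eq:limit} that, almost surely,
\[
(\mu_n,\phi_n)\longrightarrow
\begin{cases}
(0,\ \phi), & 1/2<\phi<1,\\
\bigl(\pi,\ -(1-\phi)/2\bigr), & 0<\phi<1/2.
\end{cases}
\]
As $\phi$ decreases through $1/2$, the limit of $\mu_n$ jumps to the opposite side of the circle, and the limit of $\phi_n$ jumps from $1/2$ to $-1/4$.
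\end{example}

\section{Conclusions and future work}\label{sec:conclusion}

We have determined, for three classes of manifolds, how far a stationary R-AR process may spread before its reference point can cease to be its Fr\'echet mean.
The permitted radius equals Afsari's radius for independent observations and doubles at the coefficients $1/2$, $3/5$ and $\phi_*$.
Within it, both parameter estimators are strongly consistent, and no lower curvature bound is needed.

Some cases remain open.
Our proof that $3/5$ is sharp uses noncompact manifolds of growing dimension and variable curvature.
For a fixed dimension, or for hyperbolic manifolds, the critical value may be smaller.
On real projective spaces, including the rotation group $SO(3)$, the condition $\phi>\phi_*$ is sufficient, but we have not shown it to be necessary.
Finally, we have not determined the exact critical values for negative $\phi$ with asymmetric noise, where $cR$ can exceed the radius of the support.

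\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:comparison}}

\begin{proof}
1. We have $\norm{x+\xi}^2\le\norm x^2+h^2+2\inpr x\xi$.
The right side takes values in $[(\norm x-h)^2,(\norm x+h)^2]$, and its mean is the midpoint of this interval.
Use monotonicity, and then bound $f(\sqrt u)$ by its chord.

2. An even convex $f''$ is nondecreasing on $[0,\infty)$.
So $f'(s)/s$ is nonnegative and nondecreasing for $s>0$, and part 1 applies to $f$.
The hypotheses on $f$ are inherited by $\frac12f(\cdot+h)+\frac12f(\cdot-h)$.
Conditioning on all but one summand at a time gives the inequality for finite sums, and bounded convergence gives it for the series.

3. Let $Z^{(j)}=(1-\psi)\sum_k\psi^k\beta_{j+k}$, which has the law of $Z_\psi$.
Comparing coefficients shows that $Z_\phi=\sum_jp_jZ^{(j)}$, where
\[
p_0=\frac{1-\phi}{1-\psi},\qquad p_j=p_0(\phi-\psi)\phi^{j-1}\quad(j\ge1).
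\]
These weights are positive and sum to one, so Jensen's inequality applies.
Strictness follows because $Z^{(0)}\neq Z^{(1)}$ with positive probability.

4. For fixed $s\in\mathbb R$, the function $G(u)=g(s+\sqrt u)+g(s-\sqrt u)$ is convex, since $G'(u)=\frac12\int_{-1}^1g''(s+v\sqrt u)\,dv$ is nondecreasing.
For $a,b\ge0$ with $a^2+b^2$ fixed,
\[
4Eg(s+a\beta_0+b\beta_1)=G(a^2+b^2+2ab)+G(a^2+b^2-2ab)
\]
is therefore nondecreasing in $ab$.
Hence $Eg(\sum_{k\le n}\sqrt{\theta_k}\beta_k)$ is Schur-concave in $(\theta_0,\ldots,\theta_n)$.
The probability vector proportional to $(\psi^{2k})_{k\le n}$ majorises the one proportional to $(\phi^{2k})_{k\le n}$, because the ratio of their entries is nonincreasing.
Let $n\to\infty$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:tail}}

\begin{proof}
Write $Z=Z_{3/5}=\frac25\beta_0+\frac35Z'$, where $Z'$ has the law of $Z$ and is independent of $\beta_0$.
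If $w\le4/5$, only the event $\beta_0=1$ contributes to $T(w)$.
Thus $T(w)=\frac12(\frac35)^3T(\frac53w)$, that is,
\[
\frac{T(w)}{w^4}=\frac56\cdot\frac{T(5w/3)}{(5w/3)^4}.
\]
By iteration it suffices to treat $4/5\le w\le4/3$, or $z=1-w\in[-1/3,1/5]$.

The odd moments of $Z$ vanish, $EZ^2=1/4$, and $EZ^4=\frac3{16}-\frac1{17}<0.1287$.
For all real $x$ we have $x_+^3\le\frac5{16}x^2(x+\frac45)^2$.
Taking $x=Z-z$ gives
\[
T(w)\le\frac5{16}\left(0.2887-1.2z+2.14z^2-1.6z^3+z^4\right)=\frac{0.79}{8}w^4-\frac5{16}P(z),
\]
where
\[
P(z)=0.0273-0.064z-0.244z^2+0.336z^3-0.684z^4.
\]
Now $P''(z)=-0.488+2.016z-8.208z^2$ is negative for $z\le1/5$, while $P(-1/3)>0.0006$ and $P(1/5)>0.006$.
Hence $P>0$ on $[-1/3,1/5]$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:constant}}

\begin{proof}
Let $\phi>1/2$ and $m_{2k}=EZ_\phi^{2k}$.
If $N$ is the first index with $\beta_N=-1$, then $1-Z_\phi=\phi^N(2-\phi-\phi Z')$, where $Z'$ has the law of $Z_\phi$ and is independent of $N$.
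Also $E\phi^{-N}=\phi/(2\phi-1)$, and by symmetry $\sum_{k\ge0}m_{2k}=E[(1-Z_\phi)^{-1}]$.
Substituting in \eqref{eq:euler}, we find
\begin{equation}\label{eq:series}
\Psi(1,\phi)=3-\frac{2\phi}{(2\phi-1)(2-\phi)}\sum_{k\ge0}m_{2k}\Bigl(\frac{\phi}{2-\phi}\Bigr)^{2k}-2\sum_{k\ge1}(\zeta(2k)-1)m_{2k}.
\end{equation}
Both series converge locally uniformly, so $\Psi(1,\cdot)$ is finite and continuous on $(1/2,1)$.
By \eqref{eq:euler}, $x\cot x$ is strictly concave.
Lemma~\ref{lem:comparison}(3) shows that $\Psi(1,\cdot)$ is nondecreasing on $(0,1)$ and strictly increasing on $(1/2,1)$.

Dropping the terms with $k\ge2$ in \eqref{eq:series} gives $\Psi(1,0.70)<3-2.83-0.22<0$.
Using $m_{2k}\le m_2$ for $k\ge1$, and $\sum_{k\ge1}(\zeta(2k)-1)=3/4$, gives $\Psi(1,0.72)>3-2.75-0.245>0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}, part 2}\label{sec:construction}

\begin{proof}
Let $\xi_0,\xi_1,\ldots$ be independent and uniform on the unit sphere of $\mathbb R^m$, and put $W=(1-\abs\phi)\sum_k\phi^k\xi_k$.
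Then $E\norm W^2=\sigma_{\abs\phi}^2$.
The variables $\inpr{\xi_j}{\xi_k}$, $j<k$, are uncorrelated with variance $1/m$, so $\norm W^2$ has variance at most $2/m$.
We may therefore fix $m\ge2$ such that
\begin{equation}\label{eq:spread}
2c\,E\norm W>1.
\end{equation}
Note that $W\neq0$ a.s.
Let $L\ge10$ be a large parameter with $\sqrt m\,e^{-L}<1$, and put $\theta=e^{-3L}$ and $\tau=\theta^2$.

\emph{Step 1: a Hadamard manifold.}
Choose a smooth convex function $\omega$ with $\omega=0$ on $(-\infty,0]$ and $\omega(u)=e^u$ on $[2,\infty)$.
This is possible because the tangent to $e^u$ at $u=2$ vanishes at $u=1$.
For a number $a\in[0,\theta)$ to be chosen in Step 3, let $A\ge0$ be a smooth $\theta$-periodic function supported within distance $\tau$ of $a+\theta\mathbb Z$.
Define $Q$ by $Q'=1+\tau+e^{-2}A$ and $Q(a+\theta/2)=0$, and normalise $A$ so that $Q(s+\theta)=Q(s)+2$ for all $s$.
On $N=\mathbb R\times\mathbb R^m$ consider the metric
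\[
g=du^2+\sum_{i=1}^mw_i^2\,dx_i^2,\qquad w_i=\tau e^u+\omega(u)+A(x_i)\,\omega(u-2).
\]
It is complete, since it dominates the hyperbolic metric $du^2+\tau^2e^{2u}\abs{dx}^2$.

Each $w_i$ depends only on $u$ and $x_i$.
In the coframe $(du,w_1dx_1,\ldots,w_mdx_m)$, the only nonzero connection forms are therefore $\pm\partial_uw_i\,dx_i$, in the positions $(i,0)$ and $(0,i)$.
By the structure equations, the curvature operator is diagonal, with eigenvalues
\[
-\frac{\partial_u^2w_i}{w_i}\le0,\qquad-\frac{\partial_uw_i\,\partial_uw_j}{w_iw_j}\le0\quad(i\ne j).
\]
So $N$ is a Hadamard manifold.
On $\{u\ge4\}$ we have $w_i=e^uQ'(x_i)$.
In the coordinates $y_i=Q(x_i)$ the metric there is $du^2+e^{2u}\abs{dy}^2$, which is the hyperbolic upper half-space metric with height $e^{-u}$.

\emph{Step 2: doubling.}
For $z\in(2\mathbb Z)^m$, let $\Sigma_z$ be the hemisphere of Euclidean radius $e^{-L}$ about the boundary point $y=z$.
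These are disjoint complete totally geodesic hypersurfaces in $\{u\ge L\}$.
Removing the open half-balls beneath them leaves a closed convex set $N_0$.
Let $M$ be obtained by gluing $N_0$ to a second copy $N_0'$ along all the $\Sigma_z$.
The metric is hyperbolic near each $\Sigma_z$, so $M$ is smooth, complete and nonpositively curved.
It is not simply connected, so $\inj M<\infty$.

The hyperbolic distance between $\Sigma_z$ and $\Sigma_{z'}$, for $z\neq z'$, has hyperbolic cosine $\frac12\abs{z-z'}^2e^{2L}-1\ge\cosh2L$.
A path between them that leaves $\{u\ge4\}$ has length at least $2(L-4)$.
Hence distinct hemispheres are at least $2L-8$ apart in $N_0$, and, by folding $M$ onto $N_0$, also in $M$.
A loop that meets at most one hemisphere is contractible, because it lies in two convex sets glued along a connected set.
Every geodesic loop therefore meets two hemispheres, and (G1) gives
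\begin{equation}\label{eq:inj}
\inj M\ge2L-8.
\end{equation}

\emph{Step 3: geodesics from $\mu$.}
Let $\mu$ be the point $u=0$, $x=0$ of $N_0$, and let $p$ be its copy in $N_0'$.
Identify $\mathbb R^m$ isometrically with the hyperplane in $T_\mu M$ tangent to $\{u=0\}$.
For a unit vector $e\in\mathbb R^m$, let $\gamma_e$ be the geodesic with initial velocity $e$ for the auxiliary metric
\[
du^2+w_0(u)^2\abs{dx}^2,\qquad w_0=\tau e^u+\omega(u).
\]
Along $\gamma_e$, the vector $w_0^2\dot x$ is constant with length $\tau$.
Consequently $\ddot u>0$ and $\dot u^2=1-\tau^2/w_0^2\ge1-e^{-2u}$, which gives
\[
t-1\le\log\cosh t\le u(t)\le t.
\]
Let $x^*(e)$ be the value of $x$ when $u=2$.
Afterwards $x$ moves by at most $\int_2^\infty\tau e^{-2u}(1-e^{-4})^{-1/2}du<\tau$.

Call $e$ good if every coordinate of $x^*(e)$ is at distance more than $2\tau$ from $a+\theta\mathbb Z$.
The map $x^*$ does not depend on $a$.
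Averaging over $a\in[0,\theta)$, we can fix $a$ so that $W/\norm W$ is good with probability at least $1-4m\tau/\theta=1-4m\theta$.

Let $e$ be good.
The two metrics agree on $\{u\le2\}$, and for $u\ge2$ the coordinates of $\gamma_e$ avoid the support of $A$.
So $\gamma_e$ is a geodesic of $g$.
Since $Q'\le2$ off the support of $A$, there is $z\in(2\mathbb Z)^m$ with $\abs{y_i-z_i}\le\theta$ along $\gamma_e$ for all $u\ge4$.
Let $\ell(u)=(u,z)$ be the vertical geodesic above $z$.
Then $\gamma_e(t)$ is within distance $\sqrt m\,\theta e^{2L}<1$ of $\ell(u(t))$ whenever $4\le u(t)\le2L$.

Let $\mathcal T\subset\{u>4\}$ be the open $1$-neighbourhood of $\ell([5,2L-5])$.
It meets no hemisphere other than $\Sigma_z$.
Reflection in $\Sigma_z$ sends $\ell(u)$ to $\ell(2L-u)$ and preserves $\mathcal T$.
Define a local isometry $J:\mathcal T\to M$ as the inclusion on $\mathcal T\cap N_0$, and on the rest of $\mathcal T$ as this reflection followed by the identification of $N_0$ with $N_0'$.
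For $6\le t\le2L-8$ we then have $\exp_\mu(te)=J(\gamma_e(t))$ in $M$.

This point is within $1$ of $J(\ell(u(t)))$.
Following $J\circ\ell$ for a further length $2L-5-u(t)\le2L-4-t$ leads to the copy of $\ell(5)$ in $N_0'$.
That copy is within $7$ of $p$, because $\gamma_e$ reaches the level $u=5$ by time $6$.
Therefore
\begin{equation}\label{eq:focus}
d(\exp_\mu(te),p)\le2L+4-t\qquad\text{for good $e$ and }6\le t\le2L-8.
\end{equation}
In particular $d(\mu,p)\le2L+4$.

\emph{Step 4: the process.}
Take $\varepsilon_k=c(2L-8)(1-\abs\phi)\xi_k$, so that $Y=c(2L-8)W$.
By \eqref{eq:inj}, this defines an R-AR process of relative radius at most $c$.
By \eqref{eq:focus}, $d(X,p)\le2L+4-\norm Y$ outside an event whose probability tends to zero as $L\to\infty$.
On that event, $d(X,p)\le\norm Y+d(\mu,p)\le4L$.
Hence
\[
\limsup_{L\to\infty}\frac{\F(p)-\F(\mu)}{4L^2}\le E\left[(1-c\norm W)^2-c^2\norm W^2\right]=1-2c\,E\norm W,
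\]
which is negative by \eqref{eq:spread}.
For large $L$, the point $\mu$ is not a Fr\'echet mean.
\end{proof}

\end{document}
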